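# Range Analysis for Plug-and-Play Priors with Lipschitz Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for *plug-and-play priors (PnP)* have been derived from two assumptions: the residual of the denoiser is $\alpha$-Lipschitz, and the measurement matrix satisfies a restricted eigenvalue condition over the range of the denoiser. We ask how many measurements are needed for both to hold. For $\alpha\le1$, one needs at least the dimension of the affine hull of the signal model. For $\alpha>1$, the cost is governed by $\kappa=1-\alpha^{-2}$. In high dimension, the smallest range of a denoiser that fixes all $k$-sparse vectors has dimension exactly $\lceil k/\kappa\rceil-1$. Every finite model can be handled with $1/\kappa$ measurements up to logarithmic factors. For fixed $\alpha$, every ReLU generative model can be handled with its usual number of measurements. We also find the sharp threshold at which the assumptions imply efficient recovery. Below it a PnP iteration converges linearly, and above it every algorithm needs exponentially many denoiser evaluations in the worst case.

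## 1 Introduction

Compressed sensing seeks a signal $x^*\in\mathbb R^n$ from measurements
$$y=Ax^*+e,\qquad A\in\mathbb R^{m\times n},\quad m<n. \tag{1}$$
In *compressed sensing using generative models (CSGM)* [2], the signal lies near the range of a generator. Recovery then follows from the *set-restricted eigenvalue condition (S-REC)* over that range. Few measurements are needed because the range has low dimension by design.

PnP [3] uses a denoiser $\mathsf D:\mathbb R^n\to\mathbb R^n$ as the prior. Liu, Asif, Wohlberg, and Kamilov [1] connected the two approaches by imposing S-REC over the range of $\mathsf D$, along with a Lipschitz bound on the residual $\mathsf I-\mathsf D$. They proposed designing priors whose ranges satisfy S-REC.

These requirements compete. S-REC needs a thin range, while a small Lipschitz constant limits how far $\mathsf D$ can move a point. To our knowledge, the trade-off has not been studied. We determine it exactly for sparse signals and construct priors for arbitrary models. We then identify the constants for which the two assumptions guarantee efficient recovery. This gives a guarantee of the type in [1] whose hypotheses provably hold for nonlinear models with $m\ll n$.

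All proofs are in the Supplement.

## 2 Background

**PnP and its recovery analysis.** Let $g(x)=\frac12\|y-Ax\|^2$, where $\|\cdot\|$ is the Euclidean norm, and let $\lambda=\lambda_{\max}(A^\top A)$. The PnP proximal gradient method iterates $\mathsf D(\mathsf I-\gamma\nabla g)$. Ryu et al. [4] proved its linear convergence, for a suitable $\gamma$, when $g$ is $\mu$-strongly convex and the residual is $\alpha$-Lipschitz with $\alpha<2\mu/(\lambda-\mu)$. The analysis in [1] replaces strong convexity by S-REC and also assumes a bounded residual.

**Random projections.** By a *random projection* we mean $\sqrt{n/m}$ times a uniformly random $m\times n$ matrix with orthonormal rows. Up to scale, this is the ensemble used in the experiments of [1]. It has $\lambda=n/m$ and $\mathbb E\|Ax\|^2=\|x\|^2$. The letter $C$ denotes absolute constants.

**Other related work.** For symmetric linear denoisers, Gavaskar et al. [5] showed that the rank is the measurement threshold for exact recovery. Wolf et al. [6] treat MMSE denoisers, assuming injectivity on a tangent cone of the convex hull of the prior's support. Traonmilin et al. [7] analyze generalized projections through a *restricted* Lipschitz constant, in which one of the two points must lie in the model. Related one-sided bounds for thresholding operators appear in [8, 9]. These notions allow discontinuous maps, whereas the constraint studied here is global. The closest construction to one of ours is that of Cohen et al. [10], who combine the Johnson–Lindenstrauss lemma with Kirszbraun's theorem to obtain Lipschitz encoders and decoders. We use their idea in Theorem 3.

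## 3 Range Analysis for PnP Priors

We first study when the following assumptions from [1] are compatible, and then what they imply for recovery. We write $\mathsf{Im}(\mathsf D)$ for the range and $\mathsf{Fix}(\mathsf D)$ for the set of fixed points.

**Assumption 1.** *The residual $\mathsf R=\mathsf I-\mathsf D$ is $\alpha$-Lipschitz on $\mathbb R^n$.*

**Assumption 2.** *For some $0<\mu\le\lambda$, we have $\|Ax-Az\|^2\ge\mu\|x-z\|^2$ for all $x,z\in\mathsf{Im}(\mathsf D)$.*

We call $\mathsf D$ an *$\alpha$-prior for* a nonempty model $\Sigma\subseteq\mathbb R^n$ if it satisfies Assumption 1 and $\Sigma\subseteq\mathsf{Fix}(\mathsf D)$. Classical arguments rule out several cases. Part (b) below is a form of Minty's theorem on the near convexity of ranges [11].

**Proposition 1.** *Let $\mathsf D$ be an $\alpha$-prior for $\Sigma$.*

*(a) If $\mathsf R$ is bounded or $\alpha<1$, then $\mathsf{Im}(\mathsf D)=\mathbb R^n$, so Assumption 2 requires $m\ge n$.*

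*(b) If $\alpha=1$, then Assumption 2 requires $m\ge\dim\operatorname{aff}\Sigma$.*

We therefore drop boundedness, take $\alpha>1$, and set
$$\kappa=1-\alpha^{-2}\in(0,1).$$

Our first theorem turns a convex regularizer into a prior whose fixed points and range are known exactly. Define the slope of a convex function by $|\partial f|(x)=\min\{\|u\|:u\in\partial f(x)\}$.

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and have a minimizer, and let $L>0$. There is a choice of $\tau(v)\ge0$ for which $\mathsf D(v)=\mathsf{prox}_{\tau(v)f}(v)$ satisfies Assumption 1 and*
$$\mathsf{Fix}(\mathsf D)=\{x:|\partial f|(x)\le L\},\qquad \mathsf{Im}(\mathsf D)=\{x:|\partial f|(x)<L/\sqrt\kappa\}.$$

Let $\Sigma_k$ be the set of $k$-sparse vectors. The squared slope of the $\ell_1$ norm is the number of nonzero entries. Taking $L^2=k$ thus gives an adaptive soft-thresholding operator that fixes $\Sigma_k$ and outputs fewer than $k/\kappa$ nonzero entries. No other prior has a range of smaller dimension.

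**Theorem 2.** *Let $1\le k\le n$ and $K=\min\{n,\lceil k/\kappa\rceil-1\}$.*

*(a) The least Hausdorff dimension of the range of an $\alpha$-prior for $\Sigma_k$ is exactly $K$. For every such prior and every $A$, Assumption 2 requires $m\ge K$.*

*(b) Consider the least $m$ for which some fixed $\alpha$-prior for $\Sigma_k$ and a random projection satisfy Assumption 2 with $\mu=1/2$, with probability at least $0.9$. Up to absolute constants, this number equals $K\log(en/K)$.*

The Lipschitz constraint therefore replaces the sparsity $k$ by about $k\alpha^2/(\alpha^2-1)$. For $p\times p$ matrices of rank at most $k$, the same proof places the least dimension between $Kp$ and $K(2p-K)$, where now $K=\min\{p,\lceil k/\kappa\rceil-1\}$.

For general models we use a correspondence that transfers the Lipschitz bound from the residual to the map itself.

**Lemma 1.** *Let $\alpha>1$. If $\mathsf D$ satisfies Assumption 1, then*
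$$\mathsf E=\mathsf D\circ(\mathsf I-\alpha^{-2}\mathsf R)^{-1}$$
*is $\alpha$-Lipschitz. Conversely, if $\mathsf E:\mathbb R^n\to\mathbb R^n$ is $\alpha$-Lipschitz, then*
$$\mathsf D=\mathsf E\circ\big(\kappa^{-1}(\mathsf I-\alpha^{-2}\mathsf E)\big)^{-1}$$
*satisfies Assumption 1. In both cases, $\mathsf D$ and $\mathsf E$ have the same range and the same fixed points.*

The next prior is adapted to $A$, as are the artifact-removal operators of [1].

**Theorem 3.** *Suppose that*
$$\mu\|x-z\|^2\le\|Ax-Az\|^2\le\nu\|x-z\|^2\qquad\forall x,z\in\Sigma,$$
*where $\mu>0$ is at most the smallest nonzero eigenvalue of $A^\top A$. If $\alpha>1$ and $\alpha^2\ge\nu/\mu$, then some $\alpha$-prior for $\Sigma$ satisfies Assumption 2 with the same $\mu$. For every ratio $\nu/\mu>1$, there is an example in which no smaller $\alpha$ is possible.*

For a union of $M$ affine subspaces of dimension $k\ge1$, a random projection with $m\ge C\kappa^{-2}(k+\log M)$ meets the hypotheses with probability at least $0.9$. A ReLU generator with latent dimension $k$, depth $\ell$, and width $w$ has $\log M=O(k\ell\log w)$ [2]. Hence, for each fixed $\alpha>1$, both assumptions can hold at the CSGM sample size $O(k\ell\log w)$.

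For finite models, the dependence on $1/\kappa$ can be made nearly linear, with a prior that does not depend on $A$.

**Theorem 4.** *Let $\Sigma$ consist of $N\ge2$ points with pairwise distances in $[1,\Lambda]$. There is an $\alpha$-prior for $\Sigma$ such that a random projection with*
$$m\ge C\kappa^{-1}\log^4(2N)\log^2(2\Lambda/\kappa)$$
*satisfies Assumption 2 with $\mu=1/2$, with probability at least $0.9$. For the $2n$ signed coordinate vectors, Assumption 2 requires $m\ge\min\{n,\lceil1/\kappa\rceil-1\}$ for every $\alpha$-prior and every $A$.*

We now turn to recovery. The deciding quantity is
$$c=\alpha\sqrt{1-\mu/\lambda},$$
and $c<1$ is equivalent to $\kappa<\mu/\lambda$. Lemma 1 suggests running PnP with $\mathsf E$ in place of $\mathsf D$. The following iteration does so approximately, using $J$ evaluations of $\mathsf D$ per step:
$$x^t=\mathsf D(v^t),\qquad w^t=x^t-\lambda^{-1}\nabla g(x^t),\qquad v^{t+1}=\mathsf S_t^{\,J}(v^t), \tag{2}$$
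where $\mathsf S_t^{\,J}$ is the $J$-fold composition of $\mathsf S_t(v)=w^t+\alpha^{-2}\mathsf R(v)$.

**Theorem 5.** *(a) Suppose Assumptions 1–2 hold with $c<1$, and choose $J$ with $\alpha^{-J}\le(1-c)/4$. For every $z\in\mathsf{Fix}(\mathsf D)$, the iterates (2) satisfy*
$$\|x^t-z\|\le2\alpha\Big(\frac{1+c}{2}\Big)^t\|v^0-z\|+\frac{4\alpha}{(1-c)\sqrt\lambda}\,\|y-Az\|.$$

*(b) Fix any $A$ with $n_0=\dim\ker A\ge2$, and any $\alpha$ and $0<\mu<\lambda$ with $c>1$. There is a random pair $(\mathsf D,x^*)$, always satisfying Assumptions 1–2 with $x^*\in\mathsf{Fix}(\mathsf D)$ and $\|x^*\|=1$, that has the following property. Any algorithm that receives $A$ and $y=Ax^*$ and evaluates $\mathsf D$ at most $q$ times returns a point at distance less than $1/\alpha$ from $x^*$ with probability at most $(q+1)\,c^{-(n_0-1)}$.*

In the noiseless case with $x^*\in\mathsf{Fix}(\mathsf D)$, part (a) gives exact recovery. It applies to every $\mu>0$ when $\alpha$ is close enough to one. By comparison, the condition $\alpha<2\mu/(\lambda-\mu)$ of [1] requires $\mu/\lambda>1/3$ whenever $\alpha\ge1$.

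For large $\mu/\lambda$, that condition is too permissive. At $\mu/\lambda=0.9$ it allows every $\alpha<18$, while part (b) applies once $\alpha>\sqrt{10}$. The reason is that the gradient-step estimate in Lemma 6 of [1] holds on $\mathbb R^n$ but can fail on a subset. Theorem 1 of [1] is correct as stated, since its bounded residual forces $\mathsf{Im}(\mathsf D)=\mathbb R^n$. However, boundedness cannot be removed from it.

Combining our results shows when the condition $c<1$ can be met.

**Corollary 1.** *If $m<n$ and an $\alpha$-prior for $\Sigma_k$ satisfies Assumption 2 with $c<1$, then $m(m+1)>kn$. Conversely, if $n\ge m\ge C\sqrt{kn\log(en/k)}$, then the soft-thresholding prior with $\kappa=m/(4n)$ and a random projection satisfy Assumptions 1–2 with $c<1$, with probability at least $0.9$.*

## 4 Numerical Illustration

The table evaluates our formulas for $n=256^2$ and $k=100$. Assumption 2 requires $m\ge K$. As the proof of Corollary 1 shows, the condition $c<1$ also requires $m>\kappa n$.

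| $\alpha$ | $2$ | $\sqrt2$ | $1.1$ | $1.01$ | $1$ |
|---|---|---|---|---|---|
| Least range dimension $K$ | 133 | 199 | 576 | 5075 | 65536 |
| $\lfloor\kappa n\rfloor$ | 49152 | 32768 | 11374 | 1291 | 0 |

Reducing $\alpha$ eases the second requirement and tightens the first. No value of $\alpha$ meets both with fewer than 2560 measurements.

## 5 Conclusion and Future Work

A Lipschitz residual and S-REC over the range of a denoiser can exploit nonlinear structure only when $\alpha>1$. We determined the cost for sparse models and, up to logarithms, the worst-case cost for finite models. We also located the threshold $c=1$ between linear convergence and exponential query complexity.

Several limitations remain. For general unions of subspaces, our bounds leave the worst-case dependence on $\kappa$ between $\kappa^{-1}$ and $\kappa^{-2}$. The boundary case $c=1$ is not covered. Theorems 3 and 4 establish existence and do not provide a training procedure. Finally, our lower bounds concern Assumptions 1–2. A particular PnP method may succeed with fewer measurements because of other properties of its denoiser.

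## 6 Broader impact

This work is theoretical. One practical consequence is that testing S-REC on sampled denoiser outputs can mislead. By Proposition 1, a network with a contractive residual violates S-REC whenever $m<n$, whatever the samples show.

# Supplementary Material

Section A proves Lemma 1 and Proposition 1. Sections B–F prove the theorems in order, and Section G states the standard results we use.

## A Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* For all $d,r\in\mathbb R^n$, expanding the squares gives
$$\|d+r\|^2-\alpha^{-2}\|r\|^2=\|d\|^2+2\langle d,r\rangle+\kappa\|r\|^2=\kappa^{-1}\big(\|d+\kappa r\|^2-\alpha^{-2}\|d\|^2\big). \tag{3}$$
Such quadratic descriptions of operator classes are common in monotone operator theory [12].

Given $\mathsf D$, the map $\Psi=\mathsf I-\alpha^{-2}\mathsf R=\mathsf D+\kappa\mathsf R$ is a bijection because $\alpha^{-2}\mathsf R$ is a contraction. Apply (3) with $d=\mathsf D(v)-\mathsf D(v')$ and $r=\mathsf R(v)-\mathsf R(v')$. The left side is nonnegative, so $\|d\|\le\alpha\|\Psi(v)-\Psi(v')\|$. Thus $\mathsf E$ is $\alpha$-Lipschitz.

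Given $\mathsf E$, the map $\Phi=\kappa^{-1}(\mathsf I-\alpha^{-2}\mathsf E)$ is likewise a bijection. If $v=\Phi(w)$, then $\mathsf D(v)=\mathsf E(w)$ and $w=\mathsf D(v)+\kappa\mathsf R(v)$. For the same differences $d,r$, the right side of (3) is now nonnegative, so $\mathsf R$ is $\alpha$-Lipschitz.

In both cases the ranges agree, and corresponding inputs $v,w$ satisfy $w-\mathsf E(w)=\kappa\mathsf R(v)$. When this vector vanishes we have $w=v$, so the fixed points agree. ∎

**Lemma 2.** *Let $\mathsf D$ satisfy Assumption 1 with $\alpha>1$, and let $z=\sum_ip_ix_i$ be a convex combination of fixed points. Put $V=\sum_ip_i\|x_i-z\|^2$. Then some $d\in\mathsf{Im}(\mathsf D)$ satisfies $\|d-z\|^2\le(\alpha^2-1)V$.*

*Proof.* Take $d=\mathsf E(z)$. Then $\|d-z\|^2+V=\sum_ip_i\|\mathsf E(z)-\mathsf E(x_i)\|^2\le\alpha^2V$. ∎

*Proof of Proposition 1.* For (a), fix $z\in\mathbb R^n$. The map $v\mapsto z+\mathsf R(v)$ has a fixed point, by Brouwer's theorem if $\mathsf R$ is bounded and by Banach's theorem if $\alpha<1$. That point satisfies $\mathsf D(v)=z$.

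For (b), apply Lemma 2 with constants decreasing to one. The closure of $\mathsf{Im}(\mathsf D)$ then contains the convex hull of $\Sigma$. S-REC passes to the closure, so $A$ is injective on this hull, and hence on $\operatorname{aff}\Sigma$. ∎

## B Proof of Theorem 1

Let $f_L(x)=\inf_z\{f(z)+L\|x-z\|\}$, which is finite and $L$-Lipschitz. The function $b=f-f_L$ is continuous and nonnegative. It vanishes at $x$ exactly when $z=x$ attains the infimum, that is, when $|\partial f|(x)\le L$.

Call $(d,\tau,u)$ *admissible for $v$* if $\tau\ge0$ and
$$v=d+\tau u,\qquad u\in\partial f(d),\qquad 2b(d)+\kappa\tau\|u\|^2=L^2\tau. \tag{4}$$
The first two conditions imply $d=\mathsf{prox}_{\tau f}(v)$.

**Existence.** If $b(v)=0$, take $d=v$, $\tau=0$, and any $u\in\partial f(v)$. Otherwise, for $\tau>0$ let $d_\tau=\mathsf{prox}_{\tau f}(v)$ and $u_\tau=(v-d_\tau)/\tau$. Consider the continuous function
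$$\phi(\tau)=2b(d_\tau)+\kappa\tau\|u_\tau\|^2-L^2\tau.$$
Monotonicity of $\partial f$ gives $\|u_\tau\|\le|\partial f|(v)$, so $\phi(\tau)\to2b(v)>0$ as $\tau\to0$. The points $d_\tau$ are bounded, since the proximal map is nonexpansive and fixes a minimizer of $f$. Hence $\tau\|u_\tau\|^2\to0$ and $\phi(\tau)\to-\infty$ as $\tau\to\infty$. A zero of $\phi$ gives an admissible triple.

**Lipschitz bound.** Take admissible triples for $v$ and $v'$, and put $r=\tau u$ and $r'=\tau'u'$. The subgradient inequalities give
$$\begin{aligned}\langle d-d',r-r'\rangle&\ge(\tau-\tau')\big(f(d)-f(d')\big)\\&\ge(\tau-\tau')\big(b(d)-b(d')\big)-L|\tau-\tau'|\,\|d-d'\|.\end{aligned}$$
We also have the identity
$$\|r-r'\|^2=(\tau-\tau')\big(\tau\|u\|^2-\tau'\|u'\|^2\big)+\tau\tau'\|u-u'\|^2.$$
Insert both into the middle expression of (3), drop the last nonnegative term, and use (4):
$$\|v-v'\|^2-\alpha^{-2}\|r-r'\|^2\ge\|d-d'\|^2-2L|\tau-\tau'|\,\|d-d'\|+L^2(\tau-\tau')^2\ge0.$$
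Taking $v=v'$ shows that $v$ determines $d$. Thus $\mathsf D(v)=d$ is well defined and satisfies Assumption 1.

**Fixed points.** If $b(v)=0$, then $\mathsf D(v)=v$. Conversely, if $\mathsf D(v)=v$, then $\tau=0$ or $u=0$. In the first case (4) gives $b(v)=0$. In the second case $0\in\partial f(v)$. Both imply $|\partial f|(v)\le L$.

**Range.** Let $(d,\tau,u)$ be admissible. If $b(d)=0$, then $|\partial f|(d)\le L<L/\sqrt\kappa$. If $b(d)>0$, then (4) forces $\kappa\|u\|^2<L^2$. Conversely, suppose $u\in\partial f(d)$ and $\kappa\|u\|^2<L^2$. With $\tau=2b(d)/(L^2-\kappa\|u\|^2)$, the triple is admissible for $d+\tau u$, so $d\in\mathsf{Im}(\mathsf D)$. ∎

## C Proof of Theorem 2

The lower bound on dimension is topological, in the spirit of lower bounds for nonlinear widths [13].

**Lemma 3.** *Let $\mathsf D$ be an $\alpha$-prior for $\Sigma$, let $U$ be a subspace, and let $\rho>0$. Suppose $\operatorname{dist}(v,\Sigma)\le\eta\rho$ for all $v\in U$ with $\|v\|=\rho$, where $\alpha\eta<1$. Then $\mathsf{Im}(\mathsf D)$ has Hausdorff dimension at least $\dim U$, and Assumption 2 requires $m\ge\dim U$.*

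*Proof.* On the given sphere, $\|\mathsf R(v)\|\le\alpha\operatorname{dist}(v,\Sigma)\le\alpha\eta\rho$. Let $P$ be the orthogonal projection onto $U$, and take $z\in U$ with $\|z\|\le(1-\alpha\eta)\rho$. On the sphere,
$$\langle P\mathsf D(v)-z,v\rangle\ge\rho^2-\alpha\eta\rho^2-\|z\|\rho\ge0.$$
By Brouwer's theorem (Section G), $P\mathsf D(v)=z$ for some $v$. Thus $P(\mathsf{Im}(\mathsf D))$ contains a ball of $U$. Lipschitz maps do not increase Hausdorff dimension, which gives the first claim. Under Assumption 2, $\mathsf{Im}(\mathsf D)$ is a Lipschitz image of $A(\mathsf{Im}(\mathsf D))\subseteq\mathbb R^m$, which gives the second. ∎

**Part (a).** Theorem 1 with the $\ell_1$ norm and $L^2=k$ gives the range $\Sigma_K$, which has dimension $K$. For the lower bound, let $U$ be spanned by $K$ coordinate vectors. Keeping the $k$ largest entries of $v\in U$ shows that
$$\operatorname{dist}(v,\Sigma_k)^2\le(1-k/K)\|v\|^2.$$
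Since $K<k/\kappa$, we have $\alpha^2(1-k/K)<1$, and Lemma 3 applies.

For matrices, use the nuclear norm, whose squared slope is the rank. The matrices of rank at most $K$ form a set of dimension $K(2p-K)$. For the lower bound, take $U$ to be the matrices supported on $K$ fixed rows, and keep the $k$ largest singular values.

**Part (b).** The upper bound follows from Lemma 5 in Section G, applied to $\Sigma_K$ with $\delta=1/2$. If the resulting number exceeds $n$, take $m=n$.

For the lower bound, put $t=k/(16(\alpha^2-1))$ and $s=\min\{n,k+\lfloor t\rfloor\}$. We have $k/\kappa=k+16t$ and $k+\lfloor t\rfloor\ge(k+t)/2$, so $K/32\le s\le K$. If $s=n$, part (a) suffices, so assume $s<n$.

For an index set $S$ of size $s$, the indicator $\mathbf 1_S$ is the average of the vectors $(s/k)\mathbf 1_T$ over all $T\subseteq S$ of size $k$. The variance of this average is $V=s(s-k)/k$. Lemma 2 therefore gives $d_S\in\mathsf{Im}(\mathsf D)$ with $\|d_S-\mathbf 1_S\|\le\sqrt s/4$.

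Choose $M\ge(n/(4s))^{s/2}$ such sets with pairwise intersections smaller than $s/2$ (Section G). The corresponding points $d_S$ have norms at most $5\sqrt s/4$ and mutual distances at least $\sqrt s/2$. By Markov's inequality, each satisfies $\|Ad_S\|>4\sqrt s$ with probability at most $25/256$. More than half of them do so with probability less than $1/5$.

Consequently, some realization of $A$ satisfies Assumption 2 with $\mu=1/2$ and maps at least $M/2$ of the points into the ball of radius $4\sqrt s$. Their images are at least $\sqrt s/3$ apart. Comparing volumes gives $M/2\le25^m$, so
$$\tfrac s2\log\tfrac{n}{4s}\le m\log25+\log2.$$
Together with $m\ge K\ge s$, this gives $s\log(en/s)\le Cm$. The claim follows from $K/32\le s\le K$. ∎

## D Proof of Theorem 3

Let $Y$ be the column space of $A$, let $A^+$ be the pseudoinverse, and let $Q=I-A^+A$ be the projection onto $\ker A$. By Kirszbraun's theorem, the restriction of $A$ to $\Sigma$ extends to a $\sqrt\nu$-Lipschitz map $\mathsf F:\mathbb R^n\to Y$.

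The condition on $\mu$ makes $\mu^{-1}I-(A^+)^\top A^+$ positive semidefinite. Let $B$ be its square root. For $h=x-z$ with $x,z\in\Sigma$,
$$\|Qh\|^2=\|h\|^2-\|A^+Ah\|^2\le\|BAh\|^2.$$
Thus the assignment $BAx\mapsto Qx$, for $x\in\Sigma$, is well defined and nonexpansive. Extend it to a nonexpansive map $\mathsf H:\mathbb R^m\to\ker A$, and define
$$\mathsf W(a)=A^+a+\mathsf H(Ba),\qquad a\in Y.$$
Then $A\mathsf W(a)=a$, and $\mathsf W(Ax)=x$ on $\Sigma$. The two summands lie in orthogonal subspaces, so
$$\|\mathsf W(a)-\mathsf W(a')\|^2\le\|A^+(a-a')\|^2+\|B(a-a')\|^2=\mu^{-1}\|a-a'\|^2.$$
This is S-REC over $\mathsf W(Y)$ with constant $\mu$. The map $\mathsf E=\mathsf W\circ\mathsf F$ fixes $\Sigma$ and is $\sqrt{\nu/\mu}$-Lipschitz. Lemma 1 gives the required prior.

For sharpness, take $\Sigma=\{(-1,0),(0,h),(1,0)\}$ and $A=(1\;\;0)$, so that $\nu/\mu=1+h^2$. Suppose an $\alpha$-prior for $\Sigma$ satisfies Assumption 2 with any positive constant. Its map $\mathsf E$ sends the segment from $(-1,0)$ to $(1,0)$ to a path in $\mathsf{Im}(\mathsf D)$ with the same endpoints and length at most $2\alpha$. Some point of this path has first coordinate zero. Since $A$ is injective on the range, that point is $(0,h)$. Hence $\alpha\ge\sqrt{1+h^2}$. ∎

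The statement about unions of subspaces follows from Lemma 5 with $\delta=\kappa/2$, because $(1+\kappa/2)/(1-\kappa/2)\le\alpha^2$.

## E Proof of Theorem 4

We first halve the residuals of a finite set and then repeat. The proof uses exponential random shifts, as in Miller et al. [14], and a perceptron-type covering argument, as in Zhang [15].

**Lemma 4.** *Let $1<\beta\le2$, and let $z_1,\dots,z_N$ lie in the unit ball. There is a map $\mathsf D$ with $\beta$-Lipschitz residual such that $\|\mathsf R(z_i)\|\le1/2$ for all $i$. Each of its outputs lies in the span of at most $C(\beta-1)^{-1}\log^3(2N)$ of the $z_i$.*

*Proof.* Put $\rho=4/\sqrt{1-\beta^{-2}}$, $\omega=\log(4N)$, and $t=1/(4\omega)$. Let $\xi_i$ be independent exponential variables of rate $\omega$, and set
$$\psi(u)=\max_i\{\langle z_i,u\rangle+\xi_i\}.$$
We first bound the number of maximizing indices, uniformly over $\|u\|\le\rho$.

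Given such a $u$, start from $u'=0$. Whenever $|\langle z_i,u-u'\rangle|>t$, add $tz_i$ to $u'$ with the sign of this inner product. Each step decreases $\|u-u'\|^2$ by more than $t^2$. The process therefore ends at one of at most $(2N+1)^{\rho^2/t^2}$ points, which do not depend on the $\xi_i$. Every maximizing index at $u$ has a value within $2t$ of the maximum at $u'$.

Fix $u'$ and an integer $s<N$. Condition on the $(s+1)$-st largest value $a$ among the $\langle z_i,u'\rangle+\xi_i$, and on the set of $s$ indices with larger values. By memorylessness, those $s$ values are independent, and each is at most $a+2t$ with probability at most $2\omega t=1/2$. Thus more than $s$ values lie within $2t$ of the maximum with probability at most $2^{-s}$. For $s\ge N$ this bound is trivial.

Take $s=\lceil(\rho/t)^2\log_2(2N+1)\rceil+1$, which is at most $C(\beta-1)^{-1}\log^3(2N)$. The union bound over $u'$ gives a failure probability of at most $1/2$. Also, $\max_i\xi_i>1$ has probability at most $1/4$. We can therefore fix $\xi_i\in[0,1]$ so that every $u$ with $\|u\|\le\rho$ has at most $s$ maximizing indices.

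Define the finite convex function
$$f(x)=\max_{\|u\|\le\rho}\{\langle u,x\rangle-\psi(u)\}.$$
It attains its minimum $-\psi(0)\ge-1$ on $\partial\psi(0)$, and $f(z_i)\le0$. Apply Theorem 1 with $L=4$ and constant $\beta$. Every output $d$ has a subgradient $u\in\partial f(d)$ with $\|u\|<\rho$. By conjugacy, $d\in\partial\psi(u)$, which is the convex hull of at most $s$ of the $z_i$.

Finally, let $p$ minimize $f+4\|\cdot-z_i\|$. Then $|\partial f|(p)\le4$, so $\mathsf R(p)=0$. Moreover, $4\|p-z_i\|\le f(z_i)-f(p)\le1$. Hence $\|\mathsf R(z_i)\|\le\beta/4\le1/2$. ∎

**Upper bound.** Translate $\Sigma$ so that it contains the origin. Set $J=\lceil\log_2(8\Lambda/\kappa)\rceil$ and $\beta=1+\kappa/(4J)$. Since $\kappa\le2\log\alpha$, we have $\beta^J\le\sqrt\alpha$ and $\sqrt\alpha+\kappa/4\le\alpha$.

For $j=1,\dots,J$, apply Lemma 4, rescaled to the ball of radius $2^{1-j}\Lambda$, to the points $\mathsf R_{j-1}\circ\cdots\circ\mathsf R_1(\Sigma)$. Call the resulting map $\mathsf D_j$ and its residual $\mathsf R_j$. The composition $\widetilde{\mathsf R}=\mathsf R_J\circ\cdots\circ\mathsf R_1$ is $\sqrt\alpha$-Lipschitz and has norm at most $\kappa/8$ on $\Sigma$. By telescoping, $v-\widetilde{\mathsf R}(v)$ is a sum of one output of each $\mathsf D_j$.

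Now put
$$\mathsf R(v)=\widetilde{\mathsf R}(v)-\sum_{x\in\Sigma}(1-2\|v-x\|)_+\,\widetilde{\mathsf R}(x).$$
The terms of the sum are $\kappa/4$-Lipschitz and vanish outside disjoint open balls, so the sum is also $\kappa/4$-Lipschitz. Thus $\mathsf D=\mathsf I-\mathsf R$ is an $\alpha$-prior for $\Sigma$. Its range lies in at most $N^{Js+1}$ subspaces of dimension at most $Js+1$, where $s\le CJ\kappa^{-1}\log^3(2N)$. Lemma 5 gives the stated bound.

**Lower bound.** Let $U$ be spanned by $K=\min\{n,\lceil1/\kappa\rceil-1\}$ coordinate vectors. If $v\in U$ and $\|v\|^2=K$, then $\|v\|_\infty\ge1$. Its squared distance to the signed coordinate vectors is therefore at most $K-1$. Lemma 3 applies with $\eta^2=1-1/K$. ∎

## F Proofs of Theorem 5 and Corollary 1

Write $\theta=\mu/\lambda$.

**Part (a).** Let $H=A^\top A/\lambda$, so that $H^2\preceq H$. If $h$ is a difference of points in $\mathsf{Im}(\mathsf D)$, then
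$$\|(I-H)h\|^2\le\|h\|^2-\langle h,Hh\rangle\le(1-\theta)\|h\|^2.$$
With $\Psi$ as in Section A, set $p^t=\Psi(v^t)$, $a_t=\|p^t-z\|$, and $\varepsilon=\|y-Az\|/\sqrt\lambda$. Since $x^t=\mathsf E(p^t)$, Lemma 1 gives $\|x^t-z\|\le\alpha a_t$. From
$$w^t-z=(I-H)(x^t-z)+\lambda^{-1}A^\top(y-Az),$$
we obtain $\|w^t-z\|\le ca_t+\varepsilon$.

The map $\mathsf S_t$ is $1/\alpha$-Lipschitz and satisfies $\mathsf S_t(v)-v=w^t-\Psi(v)$. Its successive increments contract, so
$$\|w^t-p^{t+1}\|\le\alpha^{-J}\|w^t-p^t\|.$$
The triangle inequality now gives
$$a_{t+1}\le(1+\alpha^{-J})(ca_t+\varepsilon)+\alpha^{-J}a_t\le\tfrac{1+c}{2}\,a_t+2\varepsilon.$$
Iterating and using $a_0=\|\Psi(v^0)-\Psi(z)\|\le2\|v^0-z\|$ proves the bound.

**Part (b).** Let $a$ be a unit eigenvector of $A^\top A$ with eigenvalue $\lambda$, and let $u$ be uniform on the unit sphere of $\ker A$. Define
$$x^*=\sqrt\theta\,a+\sqrt{1-\theta}\,u,\qquad \mathsf E(w)=(1-\alpha\|w-x^*\|)_+\,x^*.$$
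The map $\mathsf E$ is $\alpha$-Lipschitz, fixes $x^*$, and has the segment $[0,x^*]$ as its range. Since $\|Ax^*\|^2=\mu$, the map $\mathsf D$ from Lemma 1 satisfies Assumptions 1–2. The vector $y=\sqrt\theta Aa$ does not depend on $u$. If $\|\kappa v-x^*\|\ge1/\alpha$, then $\mathsf E(\kappa v)=0$ and $\Phi(\kappa v)=v$, so $\mathsf D(v)=0$.

Fix $w\in\mathbb R^n$, and let $Q$ project onto $\ker A$. Since $\sqrt{1-\theta}>1/\alpha$, the event $\|w-x^*\|<1/\alpha$ requires $Qw\ne0$. It also requires $u$ to lie within $1/c$ of the line spanned by $Qw$. The squared distance from $u$ to a fixed line in $\ker A$ has the $\mathrm{Beta}(p,\tfrac12)$ distribution, with $p=(n_0-1)/2$. For $0<x<1$, the substitution $t=xs$ gives
$$\int_0^xt^{p-1}(1-t)^{-1/2}\,dt\le x^p\int_0^1s^{p-1}(1-s)^{-1/2}\,ds.$$
Taking $x=c^{-2}$, we conclude that
$$\Pr\{\|w-x^*\|<1/\alpha\}\le c^{-(n_0-1)}. \tag{5}$$

Fix the internal randomness of the algorithm, and run it with every answer set to zero. This produces queries $v_1,\dots,v_q$ and an output $\hat x$ that do not depend on $u$. By (5), except with probability $(q+1)c^{-(n_0-1)}$, all of $\kappa v_1,\dots,\kappa v_q,\hat x$ are at distance at least $1/\alpha$ from $x^*$. In that event the true answers are all zero, and the algorithm fails. ∎

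*Proof of Corollary 1.* The range contains the origin and all coordinate vectors. Hence $n\mu\le\operatorname{tr}(A^\top A)\le m\lambda$. Since $m<n$, Theorem 2(a) gives $k/\kappa\le m+1$. Therefore
$$\frac{k}{m+1}\le\kappa<\frac\mu\lambda\le\frac mn.$$

Conversely, $\kappa=m/(4n)$ gives $k\le K\le4kn/m$, so
$$K\log(en/K)\le(4kn/m)\log(en/k)\le4m/C^2.$$
For large $C$, Lemma 5 yields Assumption 2 with $\mu=1/2$, with probability at least $0.9$. Then $\mu/\lambda=m/(2n)>\kappa$. ∎

## G Background Material

**Brouwer's theorem.** A continuous self-map of a closed Euclidean ball has a fixed point. Consequently, a continuous vector field $F$ on a closed ball centered at the origin has a zero if $\langle F(v),v\rangle\ge0$ on the boundary.

**Kirszbraun's theorem** [16]. A Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant.

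**Packing of supports** [17, Lemma 10.12]. For $s<n$, there are at least $(n/(4s))^{s/2}$ subsets of $\{1,\dots,n\}$ of size $s$ whose pairwise intersections have size less than $s/2$.

**Lemma 5.** *Let $X$ lie in a union of $M$ affine subspaces of dimension at most $d$, and let $0<\delta<1$. With probability at least $1-2M^2\,9^{2d+1}e^{-\delta^2m/48}$, a random projection satisfies*
$$(1-\delta)\|x-z\|^2\le\|Ax-Az\|^2\le(1+\delta)\|x-z\|^2\qquad\forall x,z\in X.$$

*Proof.* The differences lie in $M^2$ subspaces of dimension at most $2d+1$. The unit sphere of each has a $1/4$-net of size at most $9^{2d+1}$. The largest absolute value of a quadratic form on that sphere is at most twice its largest absolute value on the net [18]. For a fixed unit vector $h$, we have $\Pr\{|\|Ah\|^2-1|>\delta/2\}\le2e^{-\delta^2m/48}$ [19]. A union bound finishes the proof. ∎

## References

[1] J. Liu, M. S. Asif, B. Wohlberg, and U. S. Kamilov, "Recovery analysis for plug-and-play priors using the restricted eigenvalue condition," *NeurIPS*, 2021.

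[2] A. Bora, A. Jalal, E. Price, and A. G. Dimakis, "Compressed sensing using generative models," *ICML*, 2017.

[3] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *GlobalSIP*, 2013.

[4] E. K. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, and W. Yin, "Plug-and-play methods provably converge with properly trained denoisers," *ICML*, 2019.

[5] R. G. Gavaskar, C. D. Athalye, and K. N. Chaudhury, "On exact and robust recovery for plug-and-play compressed sensing," arXiv:2207.13031.

[6] T. Wolf, J. Fadili, J. Guo, and R. Y. He, "Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers," arXiv:2607.29525.

[7] Y. Traonmilin, J.-F. Aujol, and A. Guennec, "Towards optimal algorithms for the recovery of low-dimensional models with linear rates," arXiv:2410.06607.

[8] J. Shen and P. Li, "A tight bound of hard thresholding," arXiv:1605.01656.

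[9] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841.

[10] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," arXiv:2009.09907.

[11] G. J. Minty, "On the maximal domain of a 'monotone' function," *Michigan Math. J.*, vol. 8, 1961.

[12] H. H. Bauschke, W. M. Moursi, and X. Wang, "Generalized monotone operators and their averaged resolvents," *Math. Program.*, vol. 189, 2021.

[13] R. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[14] G. L. Miller, R. Peng, A. Vladu, and S. C. Xu, "Improved parallel algorithms for spanners and hopsets," *SPAA*, 2015.

[15] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[16] M. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

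[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, 2003.
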